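# Parsimony as Maximum Likelihood Under a Common Mechanism: The Special Role of Two States

Claude

*Autonomous unpublished manuscript*

Maximum parsimony (MP) is known to be a maximum likelihood (ML) method when every site has its own freely estimated edge lengths. We ask whether it can also be one when sites are independent and identically distributed, each drawing its edge lengths for the symmetric (Poisson) model from one shared distribution. For two-state characters on binary trees, it can. We give an explicit one-parameter mechanism under which a character of parsimony score $l$ has probability proportional to $\lambda^l$, for any $0<\lambda\le 1/8$ and any number of taxa. Under this mechanism, likelihood ranks trees exactly as MP does, and MP is statistically consistent. With three or more states and five or more taxa, no mixture of Poisson models without free parameters selects exactly the MP trees for all data. With four or more states and five or more taxa, finitely many free parameters do not help, provided the model can be written using arithmetic operations, exponentials, and logarithms.

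Key words: maximum parsimony, maximum likelihood, no common mechanism, mixture models, implied weights.

## Introduction

The usual form of ML in phylogenetics sums over the unobserved ancestral states, and is called maximum average likelihood ($M_{av}L$). Steel and Penny (2000) discussed whether MP is $M_{av}L$ under some model. The answer, due to Tuffley and Steel (1997), is that it is, under the Poisson model with "no common mechanism." That model introduces a new parameter for every edge at every site. As a result, ML loses its statistical consistency (Steel 2011), and the Akaike criterion does not select the model (Holder, Lewis, and Swofford 2010). However, as Sober (2004) stressed, a model that suffices for the equivalence need not be one that parsimony assumes.

The other known links do not settle whether site-specific parameters are needed. Those of Farris (1973) and Goldman (1990) optimize ancestral states, which are again specific to each site. Others show that ML trees are MP trees when rates are low enough or states are numerous enough, but the required bounds depend on the data or on the number of sites (Felsenstein 1981; Steel and Penny 2004; Fischer and Thatte 2010).

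The closest work to ours is that of Huelsenbeck et al. (2008), who integrated out the site-specific edge lengths using independent priors on the edges. Sites then become independent and identically distributed (i.i.d.), but the resulting method is no longer parsimony.

This suggests a question that does not appear to have been considered. Is there *any* distribution of edge lengths, shared by all sites, under which ML is exactly MP? We show that the answer depends on the number of states. Proofs are given in the appendix.

## What Is a Common Mechanism?

Throughout, trees are unrooted and binary, with $n\ge4$ labeled leaves (taxa). A character $f$ assigns one of $r$ states to every taxon, and $l(f,T)$ is its parsimony score on $T$. For data $D=(f_1,\dots,f_k)$, let $l(D,T)=\sum_i l(f_i,T)$.

In the Poisson model, the root state is uniform, each edge has a mutation probability in $[0,1-1/r]$, and a mutation leads to each of the other states with equal probability. Let $\theta$ be the vector of mutation probabilities. A *mixture on $T$* is a distribution of the form

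$$P(f)=\int P(f\mid T,\theta)\,d\Phi(\theta),$$

where $\Phi$ is any probability distribution. Different edges need not be independent under $\Phi$.

A *common-mechanism model* assigns to each tree $T$ a nonempty set $\mathcal M_T$ of mixtures on $T$. The likelihood of $T$ is

$$L(D,T)=\sup_{P\in\mathcal M_T}\ \prod_{i=1}^kP(f_i).$$

This follows the usage of Steel (2011), and it includes the ordinary Poisson model, with or without a distribution of rates across sites. The model is *fixed* if each $\mathcal M_T$ has just one element. It *yields MP* if, for every $D$, the trees that maximize $L(D,T)$ are exactly those that minimize $l(D,T)$.

We will use the standard cluster description of mixtures (see Matsen, Mossel, and Steel 2008). On each edge, the Poisson process either copies the state or redraws it uniformly. Call a partition of the taxa *convex* on $T$ if it arises by deleting a set of edges. Conditioning on the edges where the state is redrawn shows that every mixture on $T$ can be written as

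$$P(f)=\sum_{\sigma}w(\sigma)\,\mathbf 1[f\text{ is constant on each block of }\sigma],\qquad w(\sigma)\ge0,\tag{1}$$

where $\sigma$ ranges over the partitions that are convex on $T$.

## Does MP = $M_{av}L$ Under a Common Mechanism?

Let $r=2$ and $0<\lambda\le1/8$. Direct the edges of $T$ away from any one leaf $\rho$. At each site, every edge receives a hidden label A, B, or C. The site cannot change on edges labeled A or B, and it has mutation probability $1/2$ on edges labeled C.

The probability of a labeling is proportional to a product of local weights. The edge at $\rho$ contributes $1-2\lambda$, $1$, or $4\lambda$, according to whether it is labeled A, B, or C. Each internal vertex contributes the weight below, and combinations not listed have weight 0.

| Incoming edge | Outgoing edges | Weight |
|---|---|---|
| A or C | (A, B) or (B, A) | $1$ |
| B | (B, B) | $1$ |
| B | (A, A) | $1-8\lambda$ |
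| B | (A, C) or (C, A) | $8\lambda$ |

As in covarion models, a site is free to vary in some parts of the tree and frozen in others. The weights are the same for all sites and all trees.

**THEOREM 1.** *Let $r=2$ and $0<\lambda\le1/8$. On every tree $T$, the mechanism just described generates the character $f$ with probability*

$$P_\lambda(f\mid T)=\frac{\lambda^{l(f,T)}}{Z_n(\lambda)},$$

*where $Z_n(\lambda)$ does not depend on $T$. Hence, for any data, likelihood ranks the trees exactly as MP does, including ties. This holds whether $\lambda$ is fixed, is optimized over $(0,1/8]$ for each tree, or is integrated over a prior on $(0,1/8]$ common to all trees. Moreover, MP is statistically consistent under this mechanism.*

Thus, for two-state data, the $k(2n-3)$ parameters of the no-common-mechanism model can be replaced by one parameter, or by none. Combined with Theorem 1 of Steel and Penny (2000), this has a further consequence. If data evolve by this mechanism and all trees are equally probable, then no method has a higher expected reconstruction probability than MP, at any sequence length.

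We do not suggest that real characters evolve in this way, and MP remains inconsistent for some edge lengths under the ordinary Poisson model. The theorem shows that agreement between MP and ML does not require abandoning either the i.i.d. assumption or consistency.

### How Much Homoplasy Is Allowed?

Agreement does not require changes to be rare, either. The formula for $Z_n$ in the appendix shows that at $\lambda=1/8$ the expected score of a character, $\lambda Z_n'/Z_n$, is asymptotic to $(2-\sqrt2)n/4$. This is about 15 changes per site for 100 taxa. There is, however, a limit on $\lambda$.

**THEOREM 2.** *Let $r=2$ and $1/4<\lambda<1$. There is a tree $T$ for which the distribution proportional to $\lambda^{l(f,T)}$ is not a mixture on $T$. For $\lambda=1/2$, eight taxa suffice.*

The value $1/2$ is of interest because the maximized probability of a character under no common mechanism is $2^{-l(f,T)-1}$ (Tuffley and Steel 1997). Simply normalizing those probabilities therefore does not, in general, give a common mechanism.

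### Bounded Rates and Implied Weights

The mechanism of Theorem 1 uses edges of length zero and infinity, as does the Tuffley-Steel optimum. Fischer and Thatte (2010) showed that the Tuffley-Steel equivalence can fail once mutation probabilities are bounded. The common-mechanism equivalence survives any such bound, if we give up uniformity in $n$. It also extends to nonlinear functions of the parsimony score.

**THEOREM 3.** *Let $r=2$. Fix $n$, a bound $0<u<1/2$, and a strictly increasing function $\varphi$ on $\{0,1,\dots,n\}$. There is a fixed common-mechanism model, with all mutation probabilities in $(0,u]$, under which likelihood ranks trees exactly as the cost $\sum_i\varphi(l(f_i,T))$ does, for all data.*

The implied weighting of Goloboff (1993), with concavity constant $K>0$, is the case $\varphi(j)=(j-1)/(j-1+K)$ for $j\ge1$. We may set $\varphi(0)=-1$, since constant characters do not affect the ranking. Likelihood approximations to implied weighting have been studied by Goloboff and Arias (2019). For two-state characters, Theorem 3 gives an exact equivalence.

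## Can the Equivalence Hold with More Than Two States?

The Tuffley-Steel theorem holds for every $r$, so one might expect the same here. In fact, two states are exceptional.

**THEOREM 4.** *Let $r\ge2$ and $n\ge4$. A fixed common-mechanism model that yields MP exists if and only if $r=2$ or $n=4$.*

Consequently, for $r\ge3$ and $n\ge5$, the departure from parsimony found by Huelsenbeck et al. (2008) cannot be repaired by any other prior applied independently to each site. This is so even if the prior correlates the edges and is chosen separately for each tree.

One might still hope to recover MP by optimizing parameters shared by all sites. Call a model *tame* if each $\mathcal M_T$, as a subset of $\mathbb R^{r^n}$, can be defined by a first-order formula over the reals using constants, $+$, $\times$, $\exp$, and $<$. This covers any model with finitely many parameters whose probabilities and constraints are finite expressions in arithmetic operations, exponentials, and logarithms. Examples include invariable sites, continuous gamma rates, and mixtures of any given number of sets of edge lengths.

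**THEOREM 5.** *Let $n\ge5$.*

*(i) If $r\ge4$, no tame common-mechanism model yields MP.*

*(ii) If $r=2$, no tame model consisting only of unmixed Poisson distributions yields MP.*

Part (ii) shows that, among tame models, the random variation between sites in Theorem 1 cannot be dispensed with. The only property of the substitution process used for part (i) is a linear invariant of the kind introduced by Lake (1987). For nucleotides, part (i) therefore also holds for tame families of mixtures of Kimura two-parameter models.

## Remaining Questions

Two gaps remain. First, we have not determined how far the range of $\lambda$ in Theorem 1 could be extended by other mechanisms. Theorems 1 and 2 place the limit between $1/8$ and $1/4$. Second, Theorem 5 does not cover three-state models with free parameters, or models that are not tame.

In summary, a likelihood interpretation of MP for two-state data needs only a single shared parameter. For nucleotides or amino acids on five or more taxa, no tame family of Poisson mixtures provides one.

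## Literature Cited

FARRIS, J. S. 1973. A probability model for inferring evolutionary trees. Syst. Zool. **22**:250–256.

FELSENSTEIN, J. 1981. A likelihood approach to character weighting and what it tells us about parsimony and compatibility. Biol. J. Linn. Soc. **16**:183–196.

FISCHER, M., and B. THATTE. 2010. Revisiting an equivalence between maximum parsimony and maximum likelihood methods in phylogenetics. Bull. Math. Biol. **72**:208–220.

FITCH, W. M. 1971. Toward defining the course of evolution: minimum change for a specific tree topology. Syst. Zool. **20**:406–416.

GOLDMAN, N. 1990. Maximum likelihood inference of phylogenetic trees, with special reference to a Poisson process model of DNA substitution and to parsimony analyses. Syst. Zool. **39**:345–361.

GOLOBOFF, P. A. 1993. Estimating character weights during tree search. Cladistics **9**:83–91.

GOLOBOFF, P. A., and J. S. ARIAS. 2019. Likelihood approximations of implied weights parsimony can be selected over the Mk model by the Akaike information criterion. Cladistics **35**:695–716.

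HOLDER, M. T., P. O. LEWIS, and D. L. SWOFFORD. 2010. The Akaike information criterion will not choose the no common mechanism model. Syst. Biol. **59**:477–485.

HUELSENBECK, J. P., C. ANÉ, B. LARGET, and F. RONQUIST. 2008. A Bayesian perspective on a non-parsimonious parsimony model. Syst. Biol. **57**:406–419.

LAKE, J. A. 1987. A rate-independent technique for analysis of nucleic acid sequences: evolutionary parsimony. Mol. Biol. Evol. **4**:167–191.

MATSEN, F. A., E. MOSSEL, and M. STEEL. 2008. Mixed-up trees: the structure of phylogenetic mixtures. Bull. Math. Biol. **70**:1115–1139.

SOBER, E. 2004. The contest between parsimony and likelihood. Syst. Biol. **53**:644–653.

STEEL, M. 1993. Distributions on bicoloured binary trees arising from the principle of parsimony. Discr. Appl. Math. **41**:245–261.

STEEL, M. 2011. Can we avoid "SIN" in the house of "no common mechanism"? Syst. Biol. **60**:96–109.

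STEEL, M., and D. PENNY. 2000. Parsimony, likelihood, and the role of models in molecular phylogenetics. Mol. Biol. Evol. **17**:839–850.

STEEL, M., and D. PENNY. 2004. Two further links between MP and ML under the Poisson model. Appl. Math. Lett. **17**:785–790.

TUFFLEY, C., and M. STEEL. 1997. Links between maximum likelihood and maximum parsimony under a simple model of site substitution. Bull. Math. Biol. **59**:581–607.

VAN DEN DRIES, L. 1998. Tame topology and o-minimal structures. Cambridge University Press, Cambridge, England.

WILKIE, A. J. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Am. Math. Soc. **9**:1051–1094.

## Appendix

### (a) Proof of Theorem 1

Fix a character $f$ with states in $\{0,1\}$. For a vertex $v\ne\rho$ and a state $s$, consider the sum, over labelings of the edges below $v$, of the product of

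- the weights of the internal vertices at or below $v$, and
- the probability that the leaves below $v$ agree with $f$, given state $s$ at $v$.

Denote this sum by $\alpha_v(s)$ if the edge entering $v$ is labeled A or C, and by $\beta_v(s)$ if it is labeled B. At a leaf, $\alpha_v(s)=\beta_v(s)=\mathbf 1[f(v)=s]$.

Suppose that $v$ has children indexed 1 and 2. An edge labeled C leading to child $i$ contributes $\bar\alpha_i=(\alpha_i(0)+\alpha_i(1))/2$. The table of weights therefore gives

$$
\begin{aligned}
\alpha_v(s)&=\alpha_1(s)\beta_2(s)+\beta_1(s)\alpha_2(s),\\
\beta_v(s)&=\beta_1(s)\beta_2(s)+(1-8\lambda)\alpha_1(s)\alpha_2(s)+8\lambda\big[\alpha_1(s)\bar\alpha_2+\bar\alpha_1\alpha_2(s)\big]\\
&=\beta_1(s)\beta_2(s)+\alpha_1(s)\alpha_2(s)+4\lambda\big[\alpha_1(0)\alpha_2(1)+\alpha_1(1)\alpha_2(0)\big].
\end{aligned}\tag{2}
$$

Recall Fitch's (1971) algorithm. At a leaf, $S_v=\{f(v)\}$. At an internal vertex, $S_v=S_1\cap S_2$ if this set is nonempty, and $S_v=S_1\cup S_2$ otherwise. Let $l_v$ be the number of unions taken at or below $v$, and let $m_v$ be the number of leaves at or below $v$.

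**LEMMA 1.** *On any rooted binary tree, and for any $\lambda>0$, recursion (2) gives*

$$
(\alpha_v(s),\beta_v(s))=2^{m_v-1}\lambda^{l_v}\times
\begin{cases}
(1,1)&\text{if }S_v=\{s\},\\
(0,2)&\text{if }S_v=\{0,1\},\\
(0,0)&\text{if }S_v=\{1-s\}.
\end{cases}
$$

*Proof.* This holds at the leaves. Assume it for the children of $v$, and remove the common factor $2^{m_v-2}\lambda^{l_1+l_2}$ from (2). What remains is as follows.

- If one child has the set $\{t\}$ and the other has $\{t\}$ or $\{0,1\}$, we obtain $(2,2)$ for $s=t$ and $(0,0)$ otherwise. Here $S_v=\{t\}$ and $l_v=l_1+l_2$.
- If both have $\{0,1\}$, we obtain $(0,4)$. Here $S_v=\{0,1\}$ and $l_v=l_1+l_2$.
- If the sets are $\{0\}$ and $\{1\}$, we obtain $(0,4\lambda)$. Here $S_v=\{0,1\}$ and $l_v=l_1+l_2+1$.

Each case agrees with the claim. ∎

Now let $v$ be the neighbor of $\rho$, and let $s=f(\rho)$. All weights are nonnegative because $\lambda\le1/8$. The probability of $f$ is proportional to

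$$(1-2\lambda)\alpha_v(s)+\beta_v(s)+4\lambda\bar\alpha_v=\alpha_v(s)+\beta_v(s)+2\lambda\alpha_v(1-s).$$

By Lemma 1, this equals $2^{n-1}\lambda^{l_v}$ if $s\in S_v$, and $2^{n-1}\lambda^{l_v+1}$ otherwise. By Fitch's algorithm, it is $2^{n-1}\lambda^{l(f,T)}$ in both cases.

It remains to normalize. The number of two-state characters with a given score is known not to depend on $T$ (Steel 1993). We include a short derivation, since it is used again in section (b). Root $T$ instead at a new vertex $v$ that subdivides an edge. Then $m_v=n$ and $l_v=l(f,T)$, so Lemma 1 gives

$$\lambda^{l(f,T)}=2^{-n-1}\sum_{s}\big(3\alpha_v(s)+\beta_v(s)\big).\tag{3}$$

For any vertex $v$, let $a_v$ and $b_v$ be the sums of $\alpha_v(s)$ and $\beta_v(s)$ over all assignments of states to its leaves. By symmetry, these do not depend on $s$. From (2),

$$a_v=a_1b_2+b_1a_2,\qquad b_v=b_1b_2+(1+8\lambda)a_1a_2.$$

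With $\Delta=\sqrt{1+8\lambda}$, this says that

$$b_v\pm\Delta a_v=(b_1\pm\Delta a_1)(b_2\pm\Delta a_2).\tag{4}$$

At a leaf, $a_v=b_v=1$. Summing (3) over $f$ therefore gives

$$Z_n(\lambda)=2^{-n-1}\Big[\big(1+\tfrac3\Delta\big)(1+\Delta)^n+\big(1-\tfrac3\Delta\big)(1-\Delta)^n\Big],$$

which does not depend on $T$.

The probability of $D$ is thus $\lambda^{l(D,T)}/Z_n(\lambda)^k$. This is strictly decreasing in $l(D,T)$, and so is its integral over any prior on $(0,1/8]$.

Suppose instead that $\lambda$ is optimized. If every character is constant, all trees tie under both criteria. Otherwise, $l(D,T)\ge1$ for every $T$, so the probability tends to 0 as $\lambda\to0$ and its supremum is attained. Trees of equal score have equal likelihood. If $l(D,T)<l(D,T')$, then $T$ beats $T'$ even at the value of $\lambda$ that is optimal for $T'$.

Finally, for $T'\ne T$ and $f$ generated on $T$,

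$$E\big[l(f,T')-l(f,T)\big]=\frac{1}{\log(1/\lambda)}\sum_fP_\lambda(f\mid T)\log\frac{P_\lambda(f\mid T)}{P_\lambda(f\mid T')}.$$

The two distributions differ on any character that corresponds to a split of $T$ but not of $T'$. The right side is therefore positive, by Gibbs' inequality, and consistency follows from the law of large numbers. ∎

### (b) Proof of Theorem 2

Let $\operatorname{sgn}(f)=(-1)^j$, where $j$ is the number of taxa in state 1. By (1), every mixture satisfies

$$\sum_f\operatorname{sgn}(f)P(f)=\sum_\sigma w(\sigma)\prod_{B\in\sigma}\big(1+(-1)^{|B|}\big)\ge0.$$

Take a rooted binary tree with $m$ leaves, and replace each leaf by a cherry (a pair of sister leaves). Let $T$ be the resulting unrooted tree, with $n=2m$.

Redefine $a_v$ and $b_v$ by giving each assignment of states below $v$ its sign. The parent of a cherry, and every vertex above it, has an even number of leaves. For these vertices, interchanging the two states preserves signs, so the sums again do not depend on $s$. Hence (4) holds at every vertex above the parents of the cherries. At the parent of a cherry, Lemma 1 gives $a_v=2$ and $b_v=2-8\lambda$. By (3),

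$$\sum_f\operatorname{sgn}(f)\lambda^{l(f,T)}=2^{-m-1}\Big[\big(1+\tfrac3\Delta\big)(1-4\lambda+\Delta)^m+\big(1-\tfrac3\Delta\big)(1-4\lambda-\Delta)^m\Big].$$

For $1/4<\lambda<1$, we have $1-3/\Delta<0$ and $|1-4\lambda-\Delta|>|1-4\lambda+\Delta|$. The sum is therefore negative for all large even $m$. For $\lambda=1/2$ and $m=4$, it equals $-1$. ∎

### (c) Proof of Theorem 3

Let $\gamma=u^n/2$ and $h(j)=\exp(-\kappa\varphi(j))$. Choose $\kappa>0$ so large that $h(j+1)<2^{-n}\gamma h(j)$ for all $j<n$.

Fix $T$, and write $l(f)$ for $l(f,T)$. All functions of characters considered here are unchanged when the two states are interchanged, so we keep one character from each of the $2^{n-1}$ complementary pairs.

For each such $f$, choose a most parsimonious assignment of states to the internal vertices. Let $Q_f$ be the Poisson distribution with mutation probability $u$ on the $l(f)$ edges where this assignment changes, and 0 elsewhere. Mutations on all of these edges produce $f$ or its complement, so $Q_f(f)\ge\gamma$. Mutations on a proper subset produce a character of smaller score.

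The linear system

$$\sum_g x_gQ_g(f)=h(l(f))\quad\text{for all }f$$

is therefore triangular and nonsingular. It reads

$$x_fQ_f(f)=h(l(f))-\sum_{g:\,l(g)>l(f)}x_gQ_g(f).$$

By downward induction on $l(f)$, we have $0<x_f\le h(l(f))/\gamma$. Indeed, the subtracted sum is nonnegative and at most $2^{n-1}h(l(f)+1)/\gamma<h(l(f))$.

Now replace every zero mutation probability by a small $\epsilon\in(0,u]$. By continuity, the system remains nonsingular and its solution remains positive. Hence the distribution proportional to $h(l(f,T))$ is a mixture on $T$ with all mutation probabilities in $(0,u]$.

The normalizing constant does not depend on $T$, because the number of characters of score $j$ is the coefficient of $\lambda^j$ in $Z_n(\lambda)$. The log likelihood is thus $-\kappa\sum_i\varphi(l(f_i,T))$ plus a term independent of $T$. ∎

### (d) Proof of Theorem 4

For $r=2$, use Theorem 1 with $\lambda$ fixed.

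For $n=4$ and $T=ab|cd$, mix two Poisson distributions equally. In one, the state is redrawn on every edge. In the other, it is redrawn on the internal edge and copied on the rest. Then

$$P_T(f)=\tfrac12r^{-4}\big(1+r^2\,\mathbf 1[f(a)=f(b),\ f(c)=f(d)]\big).$$

Let $k_T$ count the characters in $D$ with $f(a)=f(b)\ne f(c)=f(d)$. As $T$ varies, the likelihood is proportional to $(1+r^2)^{k_T}$, while the parsimony score is a constant minus $k_T$. So this model yields MP.

For the converse, call two trees *neighbors* if they differ by one nearest-neighbor interchange.

**LEMMA 2.** *Let $T$ and $T'$ be neighbors.*

*(i) There are data $D_0$ whose MP trees are exactly $T$ and $T'$.*

*(ii) If a fixed model $(P_T)$ yields MP, then for every $f$, the differences $P_T(f)-P_{T'}(f)$ and $l(f,T')-l(f,T)$ have the same sign (positive, zero, or negative).*

*Proof.* Together, $T$ and $T'$ have $n-2$ nontrivial splits, two of which are incompatible. Let $D_0$ contain one two-state character for each split. Its score on $T$ and on $T'$ is $n-1$. Any other tree lacks at least two of these splits, and so has score at least $n$. This proves (i).

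For (ii), $T$ and $T'$ are the only ML trees for $D_0$, so they give it the same positive probability. Consider $n$ copies of $D_0$ together with $f$. The score of $f$ is always between 0 and $n-1$, so the MP trees for these data are whichever of $T$ and $T'$ give $f$ the smaller score. These must also be exactly the ML trees, which proves (ii). ∎

*Reduction to five taxa.* Suppose that $r\ge3$, $n\ge5$, and a fixed model yields MP. Choose four taxa $b,c,d,e$ and a rooted binary tree on the remaining taxa. Treat that clade as a single taxon $a$, considering only trees that contain it and characters that are constant on it. Parsimony scores are then those on the corresponding five-taxon trees, and neighbors correspond to neighbors.

The restricted probabilities still have the form (1) on the five-taxon tree, although they need not sum to 1. To see this, note that at most one block of a convex partition meets both the clade and $\{b,c,d,e\}$. Restrict the partition to $\{b,c,d,e\}$, and put $a$ in that block if it exists, or in a block of its own otherwise. The resulting partition is convex and imposes the same condition on $f$.

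*Symmetrization.* Replace $P_T(f)$ by the average of $P_{\pi T}(\pi f)$ over all permutations $\pi$ of the five taxa. This preserves the form (1) and the conclusion of Lemma 2(ii), and it ensures that $P_{\pi T}(\pi f)=P_T(f)$.

Let $T=((a,b),c,(d,e))$ and $P=P_T$. Each of the transpositions $\pi=(bc),(cd),(ce)$ takes $T$ to a neighbor. For these, $P(f)-P(\pi f)$ therefore has the sign of $l(\pi f,T)-l(f,T)$.

By (1), $P(f)$ depends only on the partition that $f$ induces, so we write characters as partitions. We obtain five relations, none of which uses more than three states:

$$
\begin{array}{llll}
\text{(R1)}&P(ab|c|de)=P(ac|b|de)&\quad\pi=(bc),&\text{scores }2,2;\\
\text{(R2)}&P(ac|b|de)>P(ad|b|ce)&\quad\pi=(cd),&\text{scores }2,3;\\
\text{(R3)}&P(ad|b|ce)=P(ad|be|c)&\quad\pi=(bc),&\text{scores }3,3;\\
\text{(R4)}&P(ade|bc)=P(acd|be)&\quad\pi=(ce),&\text{scores }2,2;\\
\text{(R5)}&P(ade|b|c)=P(acd|b|e)&\quad\pi=(ce),&\text{scores }2,2.
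\end{array}
$$

*The contradiction.* By averaging, we may take the weights in (1) to be invariant under the symmetries of $T$. Let $w_0$ be the weight of the partition into singletons. Listing only nonsingleton blocks, put

$$
\begin{gathered}
x=w(ab)=w(de),\qquad y=w(ac)=w(bc)=w(ce),\qquad z=w(ad)=w(be),\\
s=w(ab,de),\qquad t=w(ac,de)=w(bc,de).
\end{gathered}
$$

The blocks of a convex partition span disjoint subtrees, so (1) gives

$$
\begin{aligned}
P(ab|c|de)&=w_0+2x+s,&P(ac|b|de)&=w_0+x+y+t,\\
P(ad|b|ce)&=w_0+y+z,&P(ad|be|c)&=w_0+2z,\\
P(ade|bc)-P(ade|b|c)&=y+t,&\qquad P(acd|be)-P(acd|b|e)&=z.
\end{aligned}
$$

By (R3), $y=z$. By (R4) and (R5), $y+t=z$, so $t=0$. Then (R1) gives $x+s=y$, while (R2) gives $x>y$. Hence $s<0$, which is impossible. ∎

### (e) Proof of Theorem 5

Treat $n-4$ of the taxa as a single taxon $a$, as in section (d). Let

$$T=((a,b),c,(d,e)),\qquad T'=((a,c),b,(d,e)).$$

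We first find distinct characters $f_0,f_1,\dots,f_m$ with two properties:

- **(P1)** $l(f_0,T')-l(f_0,T)=1$, and $l(f_i,T')=l(f_i,T)$ for $i\ge1$.
- **(P2)** There is a smooth function $G$ on $(0,\infty)^m$ such that $P(f_0)=G(P(f_1),\dots,P(f_m))$ for every strictly positive $P$ in the closure of $\mathcal M_T\cup\mathcal M_{T'}$.

We write a character by listing its states at $a,b,c,d,e$.

*Characters for part (i).* Take $f_0=00113$, $f_1=00110$, $f_2=00123$, and $f_3=00120$. Their scores are $2,2,3,2$ on $T$ and $3,2,3,2$ on $T'$, so (P1) holds.

Let $M_d$ and $M_e$ be the transition matrices on the edges leading to $d$ and $e$. For every state $s$ at their common parent,

$$\big(M_d(s,1)-M_d(s,2)\big)\big(M_e(s,3)-M_e(s,0)\big)=0.$$

This is because the first factor vanishes unless $s\in\{1,2\}$, and the second vanishes unless $s\in\{0,3\}$. (The same is true for the Kimura two-parameter model, with 1 and 2 the purines.) Multiply by the joint probability of $s$ and the states $001$ at $a,b,c$, and sum over $s$. This gives

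$$P(f_0)=P(f_1)+P(f_2)-P(f_3)$$

on both trees. The identity is linear, so it passes to mixtures and their limits, proving (P2).

*Characters for part (ii).* Take $f_0=00111$, which has score 1 on $T$ and 2 on $T'$. Let $f_1,\dots,f_7$ be the other two-state characters beginning with $001$ or $000$. Each of these has the same score on both trees.

In an unmixed two-state model, whether $d$ and $e$ agree depends only on which of their two edges carry a mutation. It is therefore independent of the states at the other taxa. Hence

$$P(00111)=\big[P(00101)+P(00110)\big]\frac{P(00000)+P(00011)}{P(00001)+P(00010)}-P(00100),$$

proving (P2).

*The likelihood as a function of counts.* Suppose that the model is tame and yields MP. Let $N=r^n$. For $x\in(0,\infty)^N$, indexed by all characters, define

$$l(x,T)=\sum_fx_f\,l(f,T),\qquad \Lambda_T(x)=\sup_{P\in\mathcal M_T}\sum_fx_f\log P(f),$$

and similarly for other trees. Put

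$$\delta(x)=l(x,T')-l(x,T),\qquad \Psi=\Lambda_T-\Lambda_{T'},\qquad H=\{x:\delta(x)=0\}.$$

Let $U$ be the open set on which $T$ and $T'$ both have smaller score than every other tree.

The set $U\cap H$ is nonempty. Indeed, we may add a small positive multiple of $(1,\dots,1)$ to the count vector of $D_0$ from Lemma 2(i). This keeps $\delta=0$, since $T$ and $T'$ differ only by interchanging $b$ and $c$. Rational points are dense in $H$, since $\delta$ has integer coefficients.

Every rational $x$ is a multiple of the count vector of some data. At a rational point of $U\cap H$, the only ML trees are $T$ and $T'$, so both have positive likelihood. Thus $\mathcal M_T$ and $\mathcal M_{T'}$ each contain a strictly positive distribution. It follows that $\Lambda_T$ and $\Lambda_{T'}$ are finite convex functions, and so are continuous.

At every rational point of $U$, $\Psi$ has the sign of $\delta$. By continuity, $\Psi=0$ on $U\cap H$.

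*Use of tameness.* The real exponential field is o-minimal (Wilkie 1996). We use two consequences (van den Dries 1998, chapters 7 and 4):

- A definable function on an open subset of $\mathbb R^N$ is differentiable outside a definable set of dimension less than $N$.
- A nonempty definable set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$.

The functions $\Lambda_T$ and $\Lambda_{T'}$ are definable. Let $E$ be the set of points outside $H$ at which one of them is not differentiable. Then $\dim E\le N-1$, and $\overline E\cap H\subseteq\overline E\setminus E$ has dimension at most $N-2$. So $(U\cap H)\setminus\overline E$ is a nonempty open subset of $H$, and it contains a rational point $x^0$. Choose a closed ball $V\subset U$ about $x^0$ that does not meet $E$.

*A bound on derivatives.* For $x\in V$, let $P$ and $P'$ attain $\Lambda_T(x)$ and $\Lambda_{T'}(x)$ in the compact closures of $\mathcal M_T$ and $\mathcal M_{T'}$. For every $f$ we have $x_f\log P(f)\ge\Lambda_T(x)$, and similarly for $P'$. Hence all entries of $P$ and $P'$ are at least some $\eta>0$ that does not depend on $x\in V$.

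The linear function with coefficients $\log P(f)$ lies below $\Lambda_T$ and touches it at $x$, and likewise for $P'$ and $\Lambda_{T'}$. Therefore, for $x\in V\setminus H$,

$$\partial_i\Psi(x)=\log P(f_i)-\log P'(f_i),$$

where $\partial_i$ denotes the derivative with respect to $x_{f_i}$. The function $G$ is Lipschitz on $[\eta,1]^m$, and the logarithm is bi-Lipschitz on $[\eta,1]$. By (P2), there is a constant $C$ such that

$$|\partial_0\Psi|\le C\sum_{i=1}^m|\partial_i\Psi|\quad\text{on }V\setminus H.\tag{5}$$

*The contradiction.* Starting from $x^0$, add $t$ to the count of $f_0$ and $y_i$ to the count of $f_i$ for $1\le i\le m$. By (P1), $\delta=t$ at the resulting point. For small $\epsilon>0$, the compact region

$$R=\{(t,y):t\ge0,\ t+|y|^2\le\epsilon\}$$

corresponds to a subset of $V$.

The continuous function $(\epsilon-t-|y|^2)\Psi$ vanishes on the boundary of $R$ and is positive at rational interior points. It therefore has a positive maximum at an interior point, where $t>0$ and $\Psi$ is differentiable. At that point,

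$$\partial_0\Psi=\frac{\Psi}{\epsilon-t-|y|^2}>0,\qquad \partial_i\Psi=2y_i\,\partial_0\Psi\quad(1\le i\le m).$$

Since $|y_i|\le\sqrt\epsilon$, inequality (5) gives $1\le2Cm\sqrt\epsilon$. This is false for sufficiently small $\epsilon$, which proves both parts. ∎
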